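# Latent geometry from second moments alone: optimal response prediction for sparse, dependent and corrupted network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many unlabeled time series of networks are needed to predict a response as accurately as if the latent regressors were known. There are $N$ series, of which $s$ are labeled. Each has $M$ graphs on $n$ nodes, with edge probabilities at most $\rho$ that form an unknown bi-Lipschitz function of a $c$-dimensional regressor. No rank or differentiability condition is imposed. The edges within a series may be dependent, with covariance at most $\kappa\rho\mathbf I$, and a fraction $\eta$ of the series may be corrupted. With $q=Mn(n-1)/\kappa$, the minimax prediction error has order
$$\min\{1,\ s^{-1/(c+2)}+(\rho q)^{-1/2}+(N\rho^2q)^{-1/(c+4)}+\eta\},$$
without logarithmic factors, and it is attained in polynomial time. The upper bound follows from a general theorem that recovers the distances of any volume-doubling point configuration from high-dimensional noise of which only the second moments are controlled. We also show that distances obtained from principal components can be worse by a polynomial factor.

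## 1. Introduction

Latent position models, such as the random dot product graph (Athreya et al., 2018), turn questions about a network into questions about a point cloud. Multilayer versions (Jones and Rubin-Delanchy, 2020) do the same for several graphs on one set of nodes. Doubly unfolded adjacency spectral embedding (Baum et al., 2024) extends this to a collection of time series of graphs.

Acharyya et al. (2025) use that embedding for semisupervised prediction. Their edges are independent, their grand probability matrix has fixed rank, and their population embeddings are isometric to a subset of the line in the two-to-infinity norm. They prove that regression on a raw stress embedding asymptotically reproduces regression on the true regressors. They ask how many auxiliary series a given accuracy requires. Their argument estimates every series accurately, whereas auxiliary series matter most when a single series is too sparse for this.

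The question belongs to manifold learning under high-dimensional noise. Without noise, unlabeled points yield the intrinsic regression rate (Moscovich et al., 2017). With noise of level $\sigma$ in each of $p$ coordinates, squared distances fluctuate by about $\sigma^2\sqrt p$. Direct comparisons of observations (El Karoui, 2010; Zhang et al., 2017; Feng, 2023) therefore work down to a scale of about $\sigma p^{1/4}$, which does not improve with the sample size. A standard remedy is to take principal components first (Whiteley et al., 2022). Fefferman et al. (2023) and Shen et al. (2025) treat smooth manifolds under large Gaussian noise. Fefferman et al. (2025) and Huang et al. (2026a, b) recover distances when the errors are independent across pairs, which fails when the points themselves are noisy.

The closest sharp results concern clustering. Two Gaussian clusters of $m$ points at distance $r$ can be told apart when $r\gtrsim\sigma$ and $mr^4\gtrsim\sigma^4p$ (Giraud and Verzelen, 2018; Ndaoud, 2022). For many clusters, Even et al. (2024) show that this remains the statistical threshold up to logarithms. They also give evidence that efficient algorithms cannot reach it.

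In this paper we show that low intrinsic dimension makes the two-cluster threshold attainable in polynomial time, throughout a configuration and under second moment assumptions alone. This generality is what network time series require. Sparse edges have poor tail bounds, and dependence prevents us from splitting the edges into independent batches.

Our method refines distances from coarse to fine scales. It draws on recursive spectral partitioning (Abdullah et al., 2014), on the use of Grothendieck's inequality for sparse graphs (Guédon and Vershynin, 2016), and on semidefinite reweighting of corrupted nodes (Liu and Moitra, 2022). It also compares points through inner product profiles (Zhang et al., 2017; Fefferman et al., 2025) and deletes inconsistent tuples (Sidiropoulos et al., 2017). The main new difficulty is that, with only two moments, some points are misplaced at every scale and then act as adversaries at all finer scales.

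Section 2 gives the definitions, and Section 3 describes the model and the algorithms. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Definitions, notations and terminologies

We write $[N]=\{1,\dots,N\}$. Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the entrywise product. The norm $\|\mathbf Z\|_{\infty\to1}$ is the maximum of $\mathbf a^T\mathbf Z\mathbf b$ over sign vectors. The letter $C$ denotes a constant that may change between appearances.

### 2.1 Noisy configurations

**Definition 1 (Noisy configuration).** Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N\in\mathbb R^p$ be nonrandom, with $d_{ij}=\|\boldsymbol\theta_i-\boldsymbol\theta_j\|\le1$. Let $\mathbf z_1,\dots,\mathbf z_N$ be independent centered random vectors with
$$\operatorname{Cov}(\mathbf z_i)\preceq\sigma^2\mathbf I,\qquad \mathbb E\|\mathbf z_i\|^2\le\sigma^2q .$$
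We observe $\mathbf x_i=\boldsymbol\theta_i+\mathbf z_i$, except at a set of at most $\eta N$ *corrupted* indices. This set and the observations on it may be chosen after seeing all the $\boldsymbol\theta_i$ and $\mathbf z_i$.

The noise distributions are unknown and may differ from point to point. We write $B_i(u)=\{j:d_{ij}\le u\}$.

**Definition 2 (Admissible resolution).** Given an integer $\Lambda\ge2$ and a number $m_0$, we call $r>0$ *admissible* if for every $i$
$$|B_i(2u)|\le\Lambda|B_i(u)|\quad\text{for all }u\ge r, \tag{1}$$
$$r\ge\sigma,\qquad |B_i(r)|\ge\max\{m_0,\ \sigma^4q/r^4\}. \tag{2}$$

### 2.2 Matrices indexed by pairs

Let $\mathcal P$ be the set of positive semidefinite matrices, of the relevant size, whose diagonal entries are at most one. For symmetric $\mathbf E$, put
$$\|\mathbf E\|_{\mathcal P}=\max_{\mathbf B\in\mathcal P}|\langle\mathbf E,\mathbf B\rangle| .$$
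The set $\mathcal P$ is closed under entrywise products, by Schur's theorem. Passing to a principal submatrix cannot increase $\|\cdot\|_{\mathcal P}$.

For an ordered pair $e=(i,i')$, write $\mathbf x_e=\mathbf x_i-\mathbf x_{i'}$, and define $\boldsymbol\theta_e$ and $\mathbf z_e$ likewise. Let $J_{ee'}=1$ if $e$ and $e'$ have no index in common, and $J_{ee'}=0$ otherwise. For $B\subseteq[N]$, a scale $\lambda>0$ and $e,e'\in B^2$, set
$$F^B_{ee'}=J_{ee'}\frac{\langle\boldsymbol\theta_e,\mathbf z_{e'}\rangle+\langle\mathbf z_e,\boldsymbol\theta_{e'}\rangle}{\lambda^2},\qquad E^B_{ee'}=J_{ee'}\frac{\langle\mathbf z_e,\mathbf z_{e'}\rangle}{\lambda^2},$$
$$\operatorname{Noise}(B,\lambda)=\|\mathbf F^B\|_F^2+\|\mathbf E^B\|_{\mathcal P}.$$
This quantity is increasing in $B$. It can therefore be controlled on data-dependent subsets of a fixed ball without splitting the sample.

## 3. Model and Methodology

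We have $N$ time series, each of $M$ directed graphs on the same $n$ nodes. Put $p=Mn(n-1)$, and let $\mathbf A_k\in\{0,1\}^p$ list the edge indicators of series $k$. The unobserved regressors $\mathbf t_k$ are independent and uniform on $[0,1]^c$. Given the regressors, the $\mathbf A_k$ are independent with means $\mathbf P(\mathbf t_k)\in[0,\rho]^p$, where $\rho\le1$ and the map $\mathbf P$ is unknown.

The labeled set $\mathcal L$ is a uniformly random subset of $[N]$ of size $s$, with $1\le s\le N/2$. For $k\in\mathcal L$ we observe
$$y_k=f(\mathbf t_k)+\epsilon_k,\qquad \epsilon_k\sim^{iid}N(0,1),$$
where $f$ is an unknown $1$-Lipschitz function with $|f|\le1$. The risk of a predictor is
$$\mathbb E\,\frac1{N-s}\sum_{k\notin\mathcal L}|\tilde y_k-f(\mathbf t_k)| .$$

Our algorithms take $\Lambda$ and an accuracy $\delta\in(0,1/100]$ as inputs. From these, define in order
$$\Lambda_0=\Lambda^6,\quad g=21\Lambda_0,\quad Q=g^2,\quad \alpha=\frac{\delta^2}{1280Q^2},\quad \gamma(a)=\tfrac14\Lambda^{-\lceil\log_2(3/a)\rceil},$$
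$$\gamma_1=\gamma(\alpha/4),\quad\beta=\frac{\alpha^2\gamma_1^2}{32},\quad\gamma_2=\gamma(\beta),\quad\zeta=\frac{\alpha\beta\gamma_2^4}{200},\quad T=\frac{32}{\zeta^2},\quad m_0=\frac{2}{\gamma_2\zeta}.$$

The first algorithm acts on a set $S$ that mostly has latent diameter at most $\lambda$. It denoises the inner products of disjoint pairs. It then obtains a squared distance as the inner product of two nearly equal differences.

**Algorithm 1.** LocalFit$(S,S^\circ;\lambda)$, where $S^\circ\subseteq S$ and $m=|S|$.

1. For $e,e'\in S^2$, put $\Gamma_{ee'}=J_{ee'}\langle\mathbf x_e,\mathbf x_{e'}\rangle/\lambda^2$.
2. Minimize, to within $1/(18m)$,
$$\frac1m\sum_{i\in S}a_i+\frac T{m^4}\Big(\|\mathbf F\|_F^2+\|\mathbf W\circ\boldsymbol\Gamma-\mathbf J\circ\mathbf U-\mathbf F\|_{\mathcal P}\Big)$$
over $\mathbf a\in[0,1]^S$, $\mathbf W,\mathbf U\in\mathcal P$ and symmetric $\mathbf F=\mathbf J\circ\mathbf F$, subject to
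$$W_{(i,i'),(j,j')}\ge1-a_i-a_{i'}-a_j-a_{j'} .$$
3. Let $S'=\{i:a_i\le1/8\}$. Put $H_{ee'}=J_{ee'}U_{ee'}/W_{ee'}$ if $e,e'\in S'^2$, and $H_{ee'}=0$ otherwise.
4. Define the *twins* of $i$ by $\mathcal T_i=\{i'\in S^\circ: m^{-2}\sum_{e'}|H_{(i,i'),e'}|\le2\beta\}$.
5. Let $v_{ij}$ be the average of $H_{(i_1,j_1),(i_2,j_2)}$ over $i_1,i_2\in\mathcal T_i$ and $j_1,j_2\in\mathcal T_j$, with an empty average equal to zero. **Return** $\hat d_{ij}=\lambda\sqrt{\max\{v_{ij},0\}}$.

The second algorithm applies LocalFit to neighborhoods of decreasing size.

**Algorithm 2.** RefineDist$(\{\mathbf x_i\};\Lambda,\delta,r_0)$.

Start with the active set $\mathcal A=[N]$ and the $N\times N$ matrix $\mathbf D=\mathbf 0$. Put $R_\ell=Q^{-\ell}/\delta$. For $\ell=0,1,\dots$, as long as $R=R_\ell>r_0$, carry out the following round.

1. Repeat these deletions until neither applies.
   - (a) If $i,j,k\in\mathcal A$ satisfy $D_{ij},D_{jk}\le7R$ and $D_{ik}>D_{ij}+D_{jk}+R$, delete all three from $\mathcal A$.
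   - (b) Otherwise, choose a maximal set $\mathcal O\subseteq\mathcal A$ with $D_{oo'}>R$ for all distinct $o,o'\in\mathcal O$. If some $j\in\mathcal A$ has $D_{oj}\le7R$ for $\Lambda_0+1$ elements $o\in\mathcal O$, delete $j$ and these $\Lambda_0+1$ elements.
2. For each $o$ in the final set $\mathcal O$, put $S_o(a)=\{j\in\mathcal A:D_{oj}\le aR\}$ and run LocalFit$(S_o(7),S_o(5);16R)$.
3. For all $i<j$ in $\mathcal A$ with $D_{ij}\le R$, choose $o$ with $i,j\in S_o(3)$. Replace $D_{ij}$ and $D_{ji}$ by $\min\{2R,\hat d_{ij}\}$, using the run at $o$.

**Return** $\mathbf D$.

The center required in step 3 exists. Maximality gives $o$ with $D_{oi}\le R$, and then $D_{oj}\le3R$ because rule (a) no longer applies.

The third algorithm averages responses with doubly stochastic weights, so that each misplaced series has bounded total influence.

**Algorithm 3.** PredResp$(\{\mathbf A_k\},\{y_k\}_{k\in\mathcal L};c,\rho,\Lambda)$.

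1. Put $\mathbf x_k=\mathbf A_k/(\rho\sqrt p)$ and $\mathbf D=\text{RefineDist}(\{\mathbf x_k\};\Lambda,1/100,1/N)$.
2. With $k_0=\lceil Ns^{-c/(c+2)}\rceil$, minimize $\sum_{i,j}\pi_{ij}D_{ij}$ over doubly stochastic $N\times N$ matrices with entries at most $1/k_0$.
3. **Return** $\tilde y_i=(N/s)\sum_{j\in\mathcal L}\pi_{ij}y_j$, clipped to $[-1,1]$.

We make three assumptions on the networks.

**Assumption 1.** For all $\mathbf t,\mathbf t'$,
$$L^{-1}\|\mathbf t-\mathbf t'\|\le\frac{\|\mathbf P(\mathbf t)-\mathbf P(\mathbf t')\|}{\rho\sqrt p}\le L\|\mathbf t-\mathbf t'\| .$$

**Assumption 2.** Given the regressors, $\operatorname{Cov}(\mathbf A_k)\preceq\kappa\rho\mathbf I$, where $1\le\kappa\le p/(c+1)$. We put $q=p/\kappa$.

**Assumption 3.** An adversary who sees all networks and regressors may replace up to $\eta N$ of the series. The set $\mathcal L$ and the errors $\epsilon_k$ are drawn independently afterwards.

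Independent edges satisfy Assumption 2 with $\kappa=1$. Independent edge processes whose lag-$l$ correlations are at most $\varphi^l$ in modulus satisfy it with $\kappa=(1+\varphi)/(1-\varphi)$. Independent edge processes with arbitrary dependence over time satisfy it with $\kappa=M$.

## 4. Theoretical results

Our control of the noise rests on two classical inequalities.

**Theorem 1.** *(i) (Grothendieck; see Krivine, 1979.) For a real matrix $\mathbf Z$ and vectors $\mathbf u_i,\mathbf v_j$ of norm at most one,*
$$\Big|\sum_{i,j}Z_{ij}\langle\mathbf u_i,\mathbf v_j\rangle\Big|\le2\|\mathbf Z\|_{\infty\to1}.$$
*(ii) (Symmetrization and contraction; Ledoux and Talagrand, 1991.) For independent integrable vectors $\mathbf z_j$, independent uniform signs $\varsigma_j$ and a bounded set $\mathcal V$,*
$$\mathbb E\sup_{\mathbf v\in\mathcal V}\sum_j\big(|\langle\mathbf v,\mathbf z_j\rangle|-\mathbb E|\langle\mathbf v,\mathbf z_j\rangle|\big)\le2\,\mathbb E\sup_{\mathbf v\in\mathcal V}\Big\langle\mathbf v,\sum_j\varsigma_j\mathbf z_j\Big\rangle .$$

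**Proposition 1.** *Let $B$ be a nonrandom set of $b$ indices with $d_{ij}\le2\lambda$ on $B$. Then, with $C$ absolute,*
$$\mathbb E\operatorname{Noise}(B,\lambda)\le Cb^4\frac{\sigma^2}{\lambda^2}\Big(1+\sqrt{q/b}\Big).$$

The two terms correspond to the two conditions on $\sigma$ in (2). The next proposition is deterministic.

**Proposition 2.** *In Algorithm 1, let $G\subseteq S$ consist of uncorrupted indices, with $d_{ij}\le\lambda$ on $G$. Put $\nu=|S\setminus G|/m$ and $\xi=\operatorname{Noise}(G,\lambda)/m^4$. Suppose that*

- *$m\ge4/\zeta$ and $\nu+T\xi\le\zeta/18$;*
- *$|G\cap B_i(\alpha\lambda/4)|\ge\gamma_1m$ for every $i\in G\cap S^\circ$.*

*Call $i\in G\cap S^\circ$ interior if $|G\cap S^\circ\cap B_i(\beta\lambda)|\ge\gamma_2m$. Then there is a set $X\subseteq G$ with $|X|\le18(\nu+T\xi)m$ such that $|\hat d_{ij}-d_{ij}|\le\lambda\sqrt{5\alpha}$ for all interior $i,j\notin X$.*

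The factor $18$ multiplying the number of outliers does not depend on the accuracy $\alpha$. This lets us shrink the scale faster than errors multiply, and it leads to our main theorem.

**Theorem 2.** *Let $r$ be an admissible resolution of a noisy configuration, and let $\mathbf D=\mathrm{RefineDist}(\{\mathbf x_i\};\Lambda,\delta,r_0)$ with $0<r_0\le r$. There are random variables $\omega_i\ge0$ such that*
$$|D_{ij}-d_{ij}|\le2\delta\,d_{ij}+\omega_i+\omega_j\quad\text{for all }i,j, \tag{3}$$
*and, for all $u>0$,*
$$\frac1N\sum_i\mathbb P(\omega_i>u)\le C\Big(\frac{r^2}{u^2}+\frac{\eta}{\sqrt u}\Big),\qquad \frac1N\sum_i\mathbb E\,\omega_i\le C(r+\eta). \tag{4}$$
*Here $C$ depends only on $\Lambda$ and $\delta$. The running time is polynomial in the input size and $\log(1/r_0)$, with an exponent that does not depend on $\Lambda$ or $\delta$.*

The algorithm does not use $\sigma$, $q$, $\eta$ or $r$. If $|B_i(u)|\asymp Nu^c$, the resolution is of order $\sigma+(\sigma^4q/N)^{1/(c+4)}+N^{-1/c}$. For networks, this gives the exact order of the prediction risk.

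**Theorem 3.** *Fix $c$ and $L\ge12\sqrt{c+1}$, and put*
$$\psi=\min\big\{1,\ s^{-1/(c+2)}+(\rho q)^{-1/2}+(N\rho^2q)^{-1/(c+4)}+\eta\big\}.$$
*There are $\Lambda$ and $C$, depending only on $c$ and $L$, such that:*

*(i) PredResp has risk at most $C\psi$ in every model satisfying Assumptions 1–3.*

*(ii) Every predictor has risk at least $\psi/C$ in some such model. The second and third terms of $\psi$ remain necessary when $f$ is linear and known, no series is corrupted, and the true regressors of all series except the target are revealed.*

Thus, for locating a new series, an unlabeled series is worth as much as one with a known regressor, up to a constant factor in the minimax sense. Comparing the terms of $\psi$ gives the required number of auxiliary series.

**Corollary 1.** *Along any sequence of parameters with $c$ and $L$ fixed as above, uniformly consistent prediction is possible if and only if $s\to\infty$, $\rho q\to\infty$, $N\rho^2q\to\infty$ and $\eta\to0$. When $s\to\infty$, the rate $s^{-1/(c+2)}$ for known regressors is attainable if and only if*
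$$\rho q\gtrsim s^{2/(c+2)},\qquad \eta\lesssim s^{-1/(c+2)},\qquad N\gtrsim\frac{\kappa\,s^{(c+4)/(c+2)}}{M(n\rho)^2}.$$

For a scalar regressor, the last condition is $N\gtrsim\kappa s^{5/3}/(M(n\rho)^2)$. The degrees may tend to zero. Consistency is possible even when most nodes are isolated throughout a series and two typical series share no edge.

Finally we compare Theorem 2 with spectral methods. Let $\mathbf X$ have rows $\mathbf x_i^T$. Call a distance estimator *spectral* if
$$D_{ij}^2=(\mathbf e_i-\mathbf e_j)^T\,\Psi(\mathbf X\mathbf X^T)\,(\mathbf e_i-\mathbf e_j),$$
where $\Psi(\mathbf O\mathbf G\mathbf O^T)=\mathbf O\Psi(\mathbf G)\mathbf O^T$ for every orthogonal $\mathbf O$ that fixes the all-ones vector. This class includes raw distances, principal components and classical scaling, with any dimension or shrinkage chosen from the eigenvalues.

**Proposition 3.** *Let $N=2m^2$ with $m\ge m_0$, let $p\ge2m$, and let $\mathbf z_i\sim N(\mathbf 0,\sigma^2\mathbf I_p)$ with $m\sigma p^{1/4}\le1$. There is a configuration for which $r=\sigma(p/m)^{1/4}$ is admissible with an absolute constant $\Lambda$, and which has the following property. Every $i$ has indices $j,l\ne i$ with $d_{ij}=0$ and $d_{il}=m^{1/4}r/5$ such that, for every spectral estimator, the laws of $D_{ij}$ and $D_{il}$ are within total variation distance $1/20$.*

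Spectral estimators can therefore lose a factor of order $N^{1/8}$, even under Gaussian noise.

## 5. Discussion

Theorem 2 says that a volume-doubling configuration can be resolved down to the scale at which two neighboring balls could be told apart in isolation. It applies to any vector of features with controlled second moments. These may include products of edge indicators at successive times, which matter when the regressor governs the dynamics of the networks.

Some geometric hypothesis appears necessary for efficient computation. For $K$ nearly equidistant Gaussian clusters, the doubling constant has order $K$. When $p\ge N$, Even et al. (2024) prove that low-degree polynomials fail below $r^4\approx\sigma^4p\min\{K^2/N,1\}$, up to logarithms. Condition (2) would give $\sigma^4pK/N$.

Our model differs from that of Acharyya et al. (2025). We drop their conditions of fixed rank, exact isometry, independent edges and linear response. In exchange, Assumption 1 requires the regressor to move the edge probabilities in mean square. It holds in their simulation model, but it excludes curves along which only a few nodes move. Our regressors are identified only up to bi-Lipschitz reparametrization, so we do not obtain their conclusion for a fixed number of labels.

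The constants in our algorithms are very large, and the semidefinite programs are indexed by pairs. The results establish what is possible in polynomial time, and we report no numerical experiments. Finding a practical method with the same guarantee remains open.

## References

- Abdullah, A., Andoni, A., Kannan, R. and Krauthgamer, R. (2014). Spectral approaches to nearest neighbor search. *FOCS*.
- Acharyya, A., Sanna Passino, F., Trosset, M. W. and Priebe, C. E. (2025). Convergence guarantees for response prediction for latent structure network time series. arXiv:2501.08456.
- Athreya, A. et al. (2018). Statistical inference on random dot product graphs: a survey. *J. Mach. Learn. Res.* 18.
- Baum, M., Sanna Passino, F. and Gandy, A. (2024). Doubly unfolded adjacency spectral embedding of dynamic multiplex graphs. arXiv:2410.09810.
- El Karoui, N. (2010). On information plus noise kernel random matrices. *Ann. Statist.* 38.
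- Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Fefferman, C., Ivanov, S., Lassas, M. and Narayanan, H. (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.
- Fefferman, C., Marty, J. and Ren, K. (2025). Recovering geodesic distances from noisy observations. arXiv:2511.13025.
- Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.
- Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.* 1.
- Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.
- Huang, H., Jiradilok, P. and Mossel, E. (2026a). Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
- Huang, H., Jiradilok, P. and Mossel, E. (2026b). Denoising distances in metric measure spaces. arXiv:2606.18301.
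- Jones, A. and Rubin-Delanchy, P. (2020). The multilayer random dot product graph. arXiv:2007.10455.
- Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liu, A. and Moitra, A. (2022). Minimax rates for robust community detection. *FOCS*.
- Moscovich, A., Jaffe, A. and Nadler, B. (2017). Minimax-optimal semi-supervised regression on unknown manifolds. *AISTATS*.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Shen, Y., Wang, S., Lamy, A., Avagyan, M. and Wright, J. (2025). Local averaging accurately distills manifold structure from noisy data. arXiv:2506.18761.
- Sidiropoulos, A., Wang, D. and Wang, Y. (2017). Metric embeddings with outliers. *SODA*.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
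- Whiteley, N., Gray, A. and Rubin-Delanchy, P. (2022). Statistical exploration of the manifold hypothesis. arXiv:2208.11665.
- Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

## Appendix A. Background justifications and proofs

### A.1 Computation

By semidefinite duality, $\max_{\mathbf B\in\mathcal P}\langle\mathbf E,\mathbf B\rangle$ is the least trace of a nonnegative diagonal matrix that dominates $\mathbf E$. Applying this to $\pm\mathbf E$ expresses step 2 of Algorithm 1 as a semidefinite program of size polynomial in $m$. Its value is at most one, as $\mathbf a=\mathbf 1$ and $\mathbf W=\mathbf U=\mathbf F=\mathbf 0$ show. All variables may thus be polynomially bounded, and the required accuracy is attainable in polynomial time.

Algorithm 2 makes at most $N$ deletions and solves at most $N$ such programs per round. Algorithm 3 adds one linear program. Ties are broken by fixed rules.

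### A.2 Proof of Proposition 1

Let $Z_{ij}=\langle\mathbf z_i,\mathbf z_j\rangle$ for distinct $i,j\in B$, and $Z_{ii}=0$. Fix $I\subseteq B$. Theorem 1(ii), applied to the unit ball, gives
$$\mathbb E\max_{a_i=\pm1}\Big\|\sum_{i\in I}a_i\mathbf z_i\Big\|=\mathbb E\sup_{\|\mathbf v\|\le1}\sum_{i\in I}|\langle\mathbf v,\mathbf z_i\rangle|\le b\sigma+2\sigma\sqrt{bq}.$$
Now condition on $(\mathbf z_i)_{i\in I}$, and apply Theorem 1(ii) to the remaining vectors with $\mathcal V=\{\sum_{i\in I}\pm\mathbf z_i\}$. This yields
$$\begin{aligned}\mathbb E\|\mathbf Z_{I,B\setminus I}\|_{\infty\to1}&\le b\sigma\big(b\sigma+2\sigma\sqrt{bq}\big)+2\sum_{i\in I}\mathbb E\Big|\Big\langle\mathbf z_i,\sum_{j\in B\setminus I}\varsigma_j\mathbf z_j\Big\rangle\Big|\\&\le\sigma^2\big(b^2+4b^{3/2}\sqrt q\big).\end{aligned}$$
For uniformly random $I$, each off-diagonal entry lies in $I\times(B\setminus I)$ with probability $1/4$. By Jensen's inequality,
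$$\mathbb E\|\mathbf Z\|_{\infty\to1}\le4\sigma^2\big(b^2+4b^{3/2}\sqrt q\big). \tag{5}$$

For $e=(i,i')$ and $e'=(j,j')$ we have
$$\lambda^2E^B_{ee'}=J_{ee'}(Z_{ij}-Z_{ij'}-Z_{i'j}+Z_{i'j'}).$$
The entry $J_{ee'}$ is a product of four indicators such as $\mathbb 1\{i\ne j\}=\langle(1,\mathbf e_i),(1,-\mathbf e_j)\rangle$. Taking tensor products, for any $\mathbf B\in\mathcal P$ we can write $B_{ee'}J_{ee'}=\langle\mathbf u_e,\mathbf v_{e'}\rangle$ with vectors of norm at most $4$. By Theorem 1(i),
$$\Big|\sum_{i,j}Z_{ij}\Big\langle\sum_{i'}\mathbf u_{(i,i')},\sum_{j'}\mathbf v_{(j,j')}\Big\rangle\Big|\le32b^2\|\mathbf Z\|_{\infty\to1}.$$
The other three terms obey the same bound, so $\lambda^2\|\mathbf E^B\|_{\mathcal P}\le128b^2\|\mathbf Z\|_{\infty\to1}$.

Finally, each entry of $\mathbf F^B$ with $J_{ee'}=1$ is a sum of two independent centered variables of variance at most $8\sigma^2/\lambda^2$. Hence $\mathbb E\|\mathbf F^B\|_F^2\le16b^4\sigma^2/\lambda^2$. Together with (5), this proves the claim. ∎

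### A.3 Proof of Proposition 2

Rescale so that $\lambda=1$. Put $w=\nu+T\xi+1/(18m)$, so that $w\le\zeta/9$. On $G^2\times G^2$ let $K_{ee'}=\langle\boldsymbol\theta_e,\boldsymbol\theta_{e'}\rangle$. Then $\mathbf K\in\mathcal P$ and $\boldsymbol\Gamma=\mathbf J\circ\mathbf K+\mathbf F^G+\mathbf E^G$ on this block.

*Step 1: the semidefinite program.* Take $\mathbf a$ to be the indicator of $S\setminus G$. Take $\mathbf W,\mathbf U,\mathbf F$ equal to $\mathbf 1\mathbf 1^T,\mathbf K,\mathbf F^G$ on $G^2\times G^2$ and zero elsewhere. This point is feasible and has value $\nu+T\xi$, so the computed solution has value at most $w$. For that solution, write $\mathbf E=\mathbf W\circ\boldsymbol\Gamma-\mathbf J\circ\mathbf U-\mathbf F$. Then
$$|S\setminus S'|\le8wm,\qquad\|\mathbf F\|_F^2+\|\mathbf E\|_{\mathcal P}\le wm^4/T .$$

Restrict all matrices to $G^2\times G^2$ and set $\mathbf V=\mathbf U-\mathbf W\circ\mathbf K$. We have
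$$\mathbf J\circ\mathbf V=(\mathbf W\circ\mathbf F^G-\mathbf F)+(\mathbf W\circ\mathbf E^G-\mathbf E).$$
The first bracket vanishes wherever $\mathbf J$ does. Both $\mathbf V$ and $\mathbf W\circ\mathbf V$ are differences of two elements of $\mathcal P$. Taking the inner product with $\mathbf V$ therefore gives
$$\|\mathbf J\circ\mathbf V\|_F^2\le\big(\|\mathbf F^G\|_F+\|\mathbf F\|_F\big)\|\mathbf J\circ\mathbf V\|_F+2\|\mathbf E^G\|_{\mathcal P}+2\|\mathbf E\|_{\mathcal P}.$$
It follows that $\|\mathbf J\circ\mathbf V\|_F^2\le4(\xi+w/T)m^4\le8wm^4/T$.

Let $G'=G\cap S'$, so that $|S\setminus G'|\le9wm\le\zeta m$. On $S'^2\times S'^2$ we have $W_{ee'}\ge1/2$. Thus $|H_{ee'}|\le2$ everywhere, and the matrix $\mathbf Y=\mathbf J\circ(\mathbf H-\mathbf K)$ on $G'^2\times G'^2$ satisfies
$$\|\mathbf Y\|_F^2\le32wm^4/T=\zeta^2wm^4 .$$

*Step 2: the exceptional set.* Let $X$ consist of $G\setminus S'$ and those $i\in G'$ with $\sum_{i',e'}Y^2_{(i,i'),e'}>\zeta^2m^3$. Then
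$$|X|\le9wm=9(\nu+T\xi)m+\tfrac12 .$$
Since $|X|$ is an integer, $|X|\le18(\nu+T\xi)m$.

For $e\in G'^2$, put $\operatorname{err}(e)=m^{-2}\sum_{e'\in G'^2}|H_{ee'}-K_{ee'}|$. At most $4m\le\zeta m^2$ pairs $e'$ have $J_{ee'}=0$, and each contributes at most one to the sum. The Cauchy–Schwarz inequality gives
$$\frac1{m^2}\sum_{e\in G'^2}\operatorname{err}(e)\le2\zeta,\qquad\frac1m\sum_{i'\in G'}\operatorname{err}(i,i')\le2\zeta\quad(i\in G\setminus X). \tag{6}$$

*Step 3: twins.* Fix an interior $i\notin X$. Call $i'\in S$ *reliable* if $i'\in G'$ and $\operatorname{err}(i,i')\le\beta/2$. By (6), at most $5\zeta m/\beta$ indices are unreliable. Let $i'\in S^\circ$ be reliable, and put $e=(i,i')$.

If $d_{ii'}\le\beta$, then $|K_{ee'}|\le\beta$ for all $e'\in G'^2$. Hence
$$m^{-2}\sum_{e'\in S^2}|H_{ee'}|\le\beta+\beta/2+4\zeta\le2\beta,$$
and $i'\in\mathcal T_i$.

If $d_{ii'}>\alpha$, consider the pairs $e'\in G'^2$ whose first index is in $B_i(\alpha/4)$ and whose second is in $B_{i'}(\alpha/4)$. There are at least $(\gamma_1-\zeta)^2m^2\ge\gamma_1^2m^2/4$ of them. Each has $K_{ee'}\ge d_{ii'}^2-\alpha d_{ii'}/2\ge\alpha^2/2$. Hence
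$$m^{-2}\sum_{e'\in S^2}|H_{ee'}|\ge\alpha^2\gamma_1^2/8-\beta/2>2\beta,$$
and $i'\notin\mathcal T_i$.

Consequently $|\mathcal T_i|\ge\gamma_2m/2$, and all but a fraction $10\zeta/(\beta\gamma_2)$ of $\mathcal T_i$ lies in $G'\cap B_i(\alpha)$.

*Step 4: distances.* Let $i,j\notin X$ be interior. Draw $e,e'$ independently and uniformly from $\mathcal T_i\times\mathcal T_j$. Let $\mathcal E$ be the event that both lie in $(G'\cap B_i(\alpha))\times(G'\cap B_j(\alpha))$.

Its complement has probability at most $40\zeta/(\beta\gamma_2)$, and there $|H_{ee'}-d_{ij}^2|\le3$. On $\mathcal E$ we have $|K_{ee'}-d_{ij}^2|\le4\alpha$. By (6), $\mathbb E[|H_{ee'}-K_{ee'}|;\mathcal E]\le2\zeta(2/\gamma_2)^4$. Altogether,
$$|v_{ij}-d_{ij}^2|\le4\alpha+\frac{120\zeta}{\beta\gamma_2}+\frac{32\zeta}{\gamma_2^4}\le5\alpha .$$
Taking square roots completes the proof. ∎

### A.4 Proof of Theorem 2

We distinguish two ways in which an index can be lost. An isolated error makes it *stray*, and the number of stray indices may grow by the factor $g$ in each round. The failure of a whole neighborhood makes its indices *shadowed*. Such a failure is more expensive, but its later consequences stay inside one ball, so it is paid for only once.

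*Step 1: the induction hypothesis.* Let $\ell_*$ be the least $\ell$ with $16\beta R_\ell<r$. All rounds $\ell<\ell_*$ are executed, and in them (1) is available at every radius used below.

For $0\le\ell\le\ell_*$ we construct a partition of $[N]$ into good, stray and shadowed indices $G_\ell,O_\ell,V_\ell$, together with a set $\Omega_\ell\subseteq[N]$. The sets $O_\ell,V_\ell,\Omega_\ell$ increase with $\ell$. After $\ell$ rounds, the following will hold.

- **(I1)** The indices in $G_\ell$ are active and uncorrupted, and $|D_{ij}-d_{ij}|\le\delta\max\{R_\ell,D_{ij}\}$ for $i,j\in G_\ell$.
- **(I2)** Each $v\in V_\ell$ lies in $G_{\ell'}\setminus G_{\ell'+1}$ for some $\ell'<\ell$. With $R(v)=R_{\ell'}$, we have $B_v(4R(v))\subseteq\Omega_\ell$.

Initially $O_0$ is the corrupted set and $V_0=\Omega_0=\emptyset$. Condition (I1) holds because $\delta R_0=1$.

Fix $\ell<\ell_*$, put $R=R_\ell$, and let $\mathbf D$ be the matrix at the start of the round. Note that $R(v)\ge32R$ for $v\in V_\ell$. By (I1), for $i,j\in G_\ell$,
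$$D_{ij}\le15R\ \text{ or }\ d_{ij}\le14.5R\quad\Longrightarrow\quad|D_{ij}-d_{ij}|\le0.15R. \tag{7}$$
Also, for $i\in G_\ell$ and $v\in V_\ell$,
$$D_{iv}\le15R\quad\Longrightarrow\quad d_{iv}\le2R(v). \tag{8}$$
Indeed, an entry that exceeds the current scale is never changed again. So the entry $(i,v)$ was at most $R(v)$ at the start of the round with scale $R(v)$. Both indices were good then, which gives (8).

Call $i\in G_\ell$ *exposed* if $d_{iv}\le3R(v)$ for some $v\in V_\ell$. By (I2), an exposed index satisfies $B_i(4R)\subseteq\Omega_\ell$.

*Step 2: deletions.* No deleted tuple lies entirely in $G_\ell$. For a good triple with $D_{ij},D_{jk}\le7R$, (7) gives $D_{ik}\le D_{ij}+D_{jk}+0.45R$, so rule (a) does not apply. For a good tuple in rule (b), (7) shows that the balls $B_o(R/4)$ are disjoint subsets of $B_j(8R)$, and that $B_j(8R)\subseteq B_o(16R)$. By (1), each has size at least $\Lambda^{-6}|B_j(8R)|$, so there are at most $\Lambda_0$ of them.

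Let $O'$ consist of $O_\ell$ and the good members of the tuples deleted in this round that meet $O_\ell$. The tuples are disjoint, so
$$|O'|\le(\Lambda_0+2)|O_\ell| .$$

Every other deleted tuple meets $V_\ell$, and all its members have $D$-distance at most $7R$ from its member $j$. Take $v=j$ if $j$ is shadowed, and otherwise let $v$ be any shadowed member. By (7) and (8), every good member is within true distance $2R(v)+8R$ of $v$. Hence every good index within $24R$ of such a member is exposed.

Let $\mathcal A$ now be the active set after the deletions. We have shown that
$$B_i(24R)\subseteq(G_\ell\cap\mathcal A)\cup O'\quad\text{for every unexposed }i\in G_\ell. \tag{9}$$
Call the sets $S_o(7)$ *cells*. Each index lies in at most $\Lambda_0$ cells, and two members of a cell have $D$-distance at most $15R$. By (7), the good part of a cell has true diameter at most $16R$. By (8), a cell containing an unexposed good index contains no shadowed index.

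*Step 3: overloaded cells.* For every $j\in[N]$ define
$$\Xi_j=\frac{\operatorname{Noise}(B_j(16R),16R)}{|B_j(16R)|^4},\qquad h_j=\mathbb 1\{j\in O'\}+\Xi_j .$$
These balls are nonrandom, so Proposition 1 and (2) give
$$\mathbb E\,\Xi_j\le Cr^2/R^2. \tag{10}$$
Put $C_1=\Lambda^4\gamma_2^{-5}$ and $\tau=\gamma_2\zeta/(9TC_1)$.

Call $o\in\mathcal O$ *relevant* if $S_o(3)$ contains an unexposed good index. Choose one such index $i_o$ and put $B^o=B_{i_o}(24R)$. Call a relevant $o$ *overloaded* if
$$\sum_{j\in S_o(7)\cup B^o}h_j>\tau|B^o| .$$
Let $\Omega_{\ell+1}$ be the union of $\Omega_\ell$ and the balls $B^o$ of all overloaded $o$.

Choose a maximal family of overloaded centers whose indices $i_o$ are more than $48R$ apart. Their balls $B^o$ are disjoint, and the balls $B_{i_o}(72R)$ cover everything that was added. By (1) and the bound on the overlap of cells,
$$|\Omega_{\ell+1}|-|\Omega_\ell|\le\frac{\Lambda^2(\Lambda_0+1)}{\tau}\sum_jh_j\le C\Big(|O_\ell|+\sum_j\Xi_j\Big). \tag{11}$$

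*Step 4: the other relevant cells.* Let $o$ be relevant and not overloaded. We verify the hypotheses of Proposition 2 with $S=S_o(7)$, $S^\circ=S_o(5)$, $G=S\cap G_\ell$ and $\lambda=16R$. Put $b=|B^o|$. Since $G\subseteq B^o$ and $S\setminus G\subseteq O_\ell$, we have $m\le(1+\tau)b\le2b$.

Let $j\in G$ and $a\in\{\alpha/4,\beta\}$. Then $B_j(a\lambda)\subseteq B^o\subseteq B_j(40R)$, so (1) gives $|B_j(a\lambda)|\ge4\gamma(a)b$. At most $\tau b\le2\gamma(a)b$ members of this ball lie in $O'$. By (9), at least $2\gamma(a)b\ge\gamma(a)m$ of its members $k$ are good and active. Each has $D_{jk}\le R$ by (7), and hence $D_{ok}\le D_{oj}+2R$.

For $j\in G\cap S_o(5)$ these members lie in $G$, which is the second hypothesis. For $j\in G\cap S_o(3)$ they lie in $G\cap S^\circ$, so $j$ is interior. Taking $j=i_o$ also gives
$$m\ge|G|\ge2\gamma_2b\ge\max\{\gamma_2m,\ 4/\zeta\}.$$

For every $j\in G$ we have $G\subseteq B_j(16R)$ and $|B_j(16R)|\le\Lambda b\le\Lambda m/\gamma_2$. Monotonicity of $\operatorname{Noise}$ gives $\xi\le(\Lambda/\gamma_2)^4\,\Xi_j$. Averaging over $j\in G$, we obtain
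$$(\nu+T\xi)m\le|S\cap O_\ell|+TC_1\sum_{j\in S}\Xi_j\le TC_1\tau b\le\zeta m/18. \tag{12}$$
Proposition 2 therefore provides an exceptional set $X_o$. Outside it, distances within $G\cap S_o(3)$ are estimated to within $16R\sqrt{5\alpha}=\delta R_{\ell+1}$.

*Step 5: closing the induction.* Let $O_{\ell+1}$ be the union of $O'$ and the sets $X_o$. Summing the first inequality of (12) over cells gives
$$|O_{\ell+1}|\le(\Lambda_0+2+18\Lambda_0)|O_\ell|+C\sum_j\Xi_j\le g|O_\ell|+C\sum_j\Xi_j. \tag{13}$$
Among the remaining good indices, declare shadowed those that are exposed or lie in an overloaded cell. Each such $i$ has $B_i(4R)\subseteq\Omega_{\ell+1}$, so (I2) holds.

The good indices that are left form $G_{\ell+1}$. They are unexposed, and by (9) they are active. Take distinct $i,j\in G_{\ell+1}$. If $D_{ij}>R$, the entry is unchanged and its error is at most $\delta D_{ij}$. Otherwise, the center used to update it is relevant and not overloaded, and $i,j\notin X_o$. The new error is then at most $\delta R_{\ell+1}$, and truncation at $2R\ge d_{ij}$ cannot increase it. This proves (I1).

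*Step 6: conclusion.* We have $|O_0|\le\eta N$, $V_\ell\subseteq\Omega_\ell$ and $g=\sqrt Q$. Summing geometric series in (10), (11) and (13) gives
$$\mathbb E\,|[N]\setminus G_\ell|\le CN\Big(\frac{r^2}{R_\ell^2}+\frac{\eta}{\sqrt{R_\ell}}\Big),\qquad\ell\le\ell_* . \tag{14}$$
For uncorrupted $i$, put $\omega_i=2R_{\ell(i)}$, where $\ell(i)$ is the largest $\ell\le\ell_*$ with $i\in G_\ell$. For corrupted $i$, put $\omega_i=2R_0$.

Inequality (3) is immediate if either index is corrupted. Otherwise let $\ell=\min\{\ell(i),\ell(j)\}$, and consider $D_{ij}$ after $\ell$ rounds. If it exceeds $R_\ell$, it is final, and its error is at most $\delta D_{ij}\le2\delta d_{ij}$. If not, both $d_{ij}$ and the final entry lie in $[0,2R_\ell]$. So (3) holds in all cases.

The tail bound in (4) is trivial for $u<2R_{\ell_*}\le Cr$ and for $u\ge2R_0$. For other $u$, take the least $\ell$ with $2R_\ell\le u$. Then $R_\ell>u/(2Q)$, and $\omega_i>u$ implies $i\notin G_\ell$, so (14) applies. Integrating the tail bound, capped at one, over $0<u<2R_0$ gives the bound on the mean. ∎

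### A.5 Proof of Theorem 3(i)

Put $\boldsymbol\theta_k=\mathbf P(\mathbf t_k)/(\rho\sqrt p)$. Given the regressors, the $\mathbf x_k$ form a noisy configuration with $\sigma^2=1/(\rho q)$. Indeed, Assumption 2 bounds the covariance, and $\mathbb E\|\mathbf z_k\|^2\le1/\rho=\sigma^2q$. Let
$$h=s^{-1/(c+2)},\qquad r=C_0\big(h+(\rho q)^{-1/2}+(N\rho^2q)^{-1/(c+4)}\big).$$
Since the loss is at most $2$, we may assume $r\le1$.

By Assumption 1, a latent ball of radius $u\le2$ has probability of order $u^c$. Also $Nh^c\ge N^{2/(c+2)}$. Apply Chernoff's inequality at dyadic radii and take a union bound. With probability at least $1-C/N$,
$$c_1Nu^c\le|B_i(u)|\le c_2Nu^c\quad\text{for all }i\text{ and }h\le u\le2,$$
where $c_1,c_2$ depend only on $c$ and $L$. The complementary event contributes at most $Ch$ to the risk.

On this event, (1) holds with $\Lambda=\lceil2^cc_2/c_1\rceil$. If $C_0$ is large, then (2) holds too, and $|B_i(r)|\ge k_0$ for all $i$. Thus Theorem 2 applies conditionally on the regressors.

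Choose a maximal set of indices more than $2r$ apart, and assign every index to a nearest one. Each class has at least $k_0$ members and diameter at most $4r$. Averaging within classes gives a feasible matrix $\boldsymbol\pi^*$ for the linear program. Since $\boldsymbol\pi$ and $\boldsymbol\pi^*$ are doubly stochastic, (3) gives
$$0.98\sum_{i,j}\pi_{ij}d_{ij}\le\sum_{i,j}\pi^*_{ij}D_{ij}+2\sum_i\omega_i\le5rN+4\sum_i\omega_i .$$
As $|f(\mathbf t_i)-f(\mathbf t_j)|\le Ld_{ij}$, it follows from (4) that
$$\mathbb E\,\frac1N\sum_i\Big|\sum_j\pi_{ij}f(\mathbf t_j)-f(\mathbf t_i)\Big|\le C(r+\eta).$$

The matrix $\boldsymbol\pi$ is independent of $\mathcal L$ and the errors. Given the networks and regressors, the unclipped prediction therefore has mean $\sum_j\pi_{ij}f(\mathbf t_j)$ and variance at most
$$\frac{2N}{s}\sum_j\pi_{ij}^2\le\frac{2N}{sk_0}\le2h^2 .$$
Clipping cannot increase the loss. The average loss over unlabeled series is at most twice the average over all series. The risk is thus at most $C(r+\eta)$. ∎

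### A.6 Proof of Theorem 3(ii)

*Construction.* Let $1/h$ be an integer, and divide $[0,1]^c$ into cubes of side $h$. On the cube with center $\mathbf o$, define
$$w(\mathbf t)=(t_1-o_1)\min\{1,\ (2-8\|\mathbf t-\mathbf o\|_\infty/h)_+\}.$$
This function is $3$-Lipschitz and bounded by $h/8$. It vanishes when $\|\mathbf t-\mathbf o\|_\infty\ge h/4$, and it equals $t_1-o_1$ on the *core* $\|\mathbf t-\mathbf o\|_\infty\le h/8$.

Let $q_0=\lfloor p/((c+1)\lfloor\kappa\rfloor)\rfloor$, so that $1\le q_0\le q$. Give each cube an independent uniform sign vector $\mathbf v\in\{\pm1\}^{q_0}$. On that cube, put
$$\mathbf u(\mathbf t)=\mathbf t-w(\mathbf t)\mathbf e_1\in[0,1]^c,\qquad\Phi(\mathbf t)=\big(\mathbf u(\mathbf t),\ w(\mathbf t)\mathbf v/\sqrt{q_0}\big).$$
For all choices of signs, $\Phi$ is $5$-Lipschitz, and we claim that $\|\Phi(\mathbf t)-\Phi(\mathbf t')\|\ge\|\mathbf t-\mathbf t'\|/2$. If the two points share a cube, or $w$ vanishes at one of them, the second components differ by exactly $|w(\mathbf t)-w(\mathbf t')|$ in norm, and the triangle inequality gives the claim. Otherwise $\|\mathbf t-\mathbf t'\|\ge h/2$ and $|w(\mathbf t)-w(\mathbf t')|\le h/4$, so the first components suffice.

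A series with regressor $\mathbf t$ is built from independent Bernoulli variables. For each $a\in[c]$ there are $q_0$ variables of mean $\rho(1+u_a(\mathbf t))/4$. For each $e\in[q_0]$ there is one of mean $\rho(1+w(\mathbf t)v_e)/4$. Each variable is copied onto $\lfloor\kappa\rfloor$ edges, and all remaining edges are absent.

Assumption 2 holds by construction. Normalized distances equal $\frac14\sqrt{\lfloor\kappa\rfloor q_0/p}\,\|\Phi(\mathbf t)-\Phi(\mathbf t')\|$, so Assumption 1 holds for $L\ge12\sqrt{c+1}$.

*The second and third terms.* Take $f(\mathbf t)=t_1$. Fix an unlabeled target and reveal all other regressors, so that the responses carry no further information. Let $\mathbf t$ lie in a core, and let $\mathbf t'$ be its reflection about the center in the first coordinate. Then $\mathbf u(\mathbf t')=\mathbf u(\mathbf t)$ and $w(\mathbf t')=-w(\mathbf t)$.

The Kullback–Leibler divergence between Bernoulli laws of means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. For means $\rho(1\pm w\mu)/4$ with $|w|\le h/8$ and $|\mu|\le1$, it is thus at most $\rho h^2\mu^2$.

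Given the other series and their regressors, the signs $v_e$ of the cube remain independent. Let $\mu_e$ be their conditional means. On average at most $Nh^c$ other series fall in the cube, so their mutual information with $v_e$ is at most $N\rho h^{c+2}$. Pinsker's inequality gives
$$\mathbb E\mu_e^2\le\min\{1,\ 2N\rho h^{c+2}\}.$$
Under the same conditioning, the variables of the target are independent, with $\mu_e$ in place of $v_e$ in their means. The divergence between the laws of all the data under target regressors $\mathbf t$ and $\mathbf t'$ is therefore at most
$$\min\{\rho qh^2,\ 2N\rho^2qh^{c+4}\}.$$
We can make this at most $1/2$ while taking
$$h\asymp\min\{1,\ (\rho q)^{-1/2}+(N\rho^2q)^{-1/(c+4)}\}.$$
The total variation distance is then at most $1/2$, so the risks at $\mathbf t$ and $\mathbf t'$ sum to at least $|t_1-t_1'|/2=|w(\mathbf t)|$. The cores have total volume $4^{-c}$, and $|w|$ averages $h/16$ on them. The Bayes risk is thus at least $4^{-c}h/32$.

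*The first term.* This is the classical bound (Stone, 1982), and we include the argument. Fix one of the network models above and reveal all regressors. Take a new grid with $h\asymp s^{-1/(c+2)}$ and $sh^{c+2}\le1/2$. Let $f=\pm w/3$, with an independent uniform sign on each cube. Flipping the sign of the target's cube changes the law of the data by a divergence of at most $sh^{c+2}$, and it changes the target value by $2|w(\mathbf t)|/3$. The same two-point bound gives risk at least $h/C$.

*The last term.* Take $f(\mathbf t)=t_1$, and replace the first $\lfloor\eta N\rfloor$ series by empty graphs. The regressor of any unlabeled one is independent of the data, so its expected loss is at least $1/4$. The risk is at least $(\eta-1/N)/4$, and $1/N\le s^{-1/(c+2)}$.

The largest of these three lower bounds is at least $\psi/C$. ∎

### A.7 Proof of Proposition 3

Put $h=\sigma p^{1/4}/10$, and take orthonormal vectors $\mathbf v_0,\dots,\mathbf v_m\in\mathbb R^p$. At each *site* $a\in[m]$, place $m$ points at $ah\mathbf v_0+h\mathbf v_a$ and $m$ points at $ah\mathbf v_0-h\mathbf v_a$. The diameter is at most one. Moreover, $|B_i(u)|\ge m$ and $|B_i(u)|\asymp m\min\{m,1+u/h\}$ for all $u>0$. Thus $r$ is admissible with $q=p$.

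Let $i$ belong to site $a$. Choose $j\ne i$ at the same point and $l$ at the other point of that site, so that $d_{il}=2h=m^{1/4}r/5$. Let $\mathbf u_a\in\mathbb R^N$ have entries $\pm(2m)^{-1/2}$ on the two halves of site $a$ and zero elsewhere.

Let $\mathcal V$ be the orthogonal complement of all site indicators and all $\mathbf u_{a'}$ with $a'\ne a$. Its dimension is at least $m^2+1$. We can write
$$\mathbb E\mathbf X=\boldsymbol\Theta_0+\sqrt{2m}\,h\,\mathbf u_a\mathbf v_a^T,$$
where the columns of $\boldsymbol\Theta_0$ are orthogonal to $\mathcal V$. The unit vectors $\mathbf b=(\mathbf e_i-\mathbf e_j)/\sqrt2$ and $\mathbf b'=(\mathbf e_i-\mathbf e_l)/\sqrt2$ lie in $\mathcal V$. Their inner products with $\mathbf u_a$ are $\vartheta=0$ and $\vartheta=\pm m^{-1/2}$, respectively.

Multiply $\mathbf X$ on the left by a uniformly random orthogonal map of $\mathcal V$ that sends the relevant vector, $\mathbf b$ or $\mathbf b'$, to $\mathbf b$. Multiply it on the right by a uniformly random orthogonal map that fixes all $\mathbf v_{a'}$ with $a'\neq a$. By equivariance, each of $D_{ij}^2$ and $D_{il}^2$ has the law of $2\mathbf b^T\Psi(\mathbf X\mathbf X^T)\mathbf b$ under a Gaussian mixture with random mean
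$$\boldsymbol\Theta_0+\sqrt{2m}\,h\,\mathbf u\mathbf v^T .$$
Here $\mathbf u$ is uniform among unit vectors of $\mathcal V$ with $\langle\mathbf u,\mathbf b\rangle=\vartheta$. The vector $\mathbf v$ is an independent uniform unit vector in a space of dimension $p-m\ge p/2$.

We compare each mixture with the Gaussian law of mean $\boldsymbol\Theta_0$. A coordinate $Y$ of a uniform unit vector in $\mathbb R^k$ satisfies $\mathbb Ee^{tY}\le e^{t^2/(2k)}$, and hence $\mathbb Ee^{tkY^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. With tildes denoting independent copies,
$$1+\chi^2=\mathbb E\exp\Big(\frac{2mh^2}{\sigma^2}\langle\mathbf u,\tilde{\mathbf u}\rangle\langle\mathbf v,\tilde{\mathbf v}\rangle\Big)\le\mathbb E\exp\big(4\cdot10^{-4}\,m^2\langle\mathbf u,\tilde{\mathbf u}\rangle^2\big).$$
Now $\langle\mathbf u,\tilde{\mathbf u}\rangle=\vartheta^2+(1-\vartheta^2)Y$ with $k\ge m^2$, so $\langle\mathbf u,\tilde{\mathbf u}\rangle^2\le2m^{-2}+2Y^2$. Therefore
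$$1+\chi^2\le e^{0.0008}(1-0.0016)^{-1/2}<1.002 .$$
Each mixture is within total variation distance $\frac12\sqrt{0.002}<1/40$ of the same law, and the triangle inequality completes the proof. ∎
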